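# A complexity dichotomy for the split feasibility problem with percentage violation constraints, and a string-averaging CQ-method that attains it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Percentage violation constraints, the dose-volume constraints of radiation therapy, make the linear split feasibility problem non-convex. Brooke, Censor and Gibali asked whether the guarantees of their dynamic string-averaging CQ-method extend to such constraints. We determine which dose-volume guarantees an efficient method can have. Fix a prescription and a weaker tolerance, each an arbitrary finite list of dose-volume constraints, with at least one maximum dose in the tolerance. Given a nonnegative dose matrix for which the prescription can be met, the task is to meet the tolerance. We prove that this task is solvable in polynomial time if finitely many explicit inequalities between the two lists hold, and is NP-hard otherwise. One string-averaging CQ-method, followed by a rescaling of the plan, covers every tractable case. When the hard dose bounds are not relaxed, the same threshold holds for a fixed number of parallel beams in the plane. For dose kernels of bounded range, in contrast, there is a polynomial-time approximation scheme.

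## 1 Introduction

### 1.1 Motivation

This work starts from a question of Brooke, Censor and Gibali (2021), whose setting we recall first.

**Inverse planning.** In radiation therapy treatment planning (RTTP), a nonnegative matrix $A$ maps beamlet intensities $x\ge0$ to voxel doses $Ax$. Its rows form blocks, one for each anatomical structure. Organs at risk carry upper dose bounds and targets carry lower ones.

**Percentage violation constraints (PVCs).** A PVC lets a fraction $\alpha$ of a block exceed a bound $b$, provided that no voxel exceeds $(1+\beta)b$. Lower bounds are treated symmetrically. The result is a split feasibility problem with non-convex sets in the dose space.

**The open question.** Brooke et al. proved global convergence of their method under convexity assumptions and left the non-convex case open. Their theorem does not carry over verbatim (Example 1 below). The larger question is what this method, or any other, can promise a planner whose prescription is feasible.

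**Prescription and tolerance.** NP-hardness of exact feasibility does not settle that question, since clinical protocols accept some deviation from the prescription. One needs to know how much deviation must be accepted before the problem becomes tractable.

### 1.2 Contribution

Let the nonnegative $m\times n$ matrix $A$ consist of blocks $A_\ell$ with $m_\ell\ge1$ rows, for $\ell\in\Gamma:=\{1,\dots,r\}$. A *dose vector* is a nonnegative vector $d=(d_\ell)_{\ell\in\Gamma}$ divided in the same way. An *upper constraint* $(\ell,\alpha,b)$ and a *lower constraint* $(\ell,\alpha,c)$ require, respectively,

$$\|(d_\ell-b\mathbf 1)_+\|_0\le\alpha m_\ell,\qquad \|(c\mathbf 1-d_\ell)_+\|_0\le\alpha m_\ell. \tag{1}$$

Here $\|\cdot\|_0$ counts nonzero entries, and $\alpha\in[0,1)$ and $b,c>0$ are rational. A constraint with $\alpha=0$ is *hard*. A *protocol* $\mathcal P$ is a finite list of constraints, and it makes sense for blocks of any size. A *$\mathcal P$-plan* is an $x\ge0$ such that $Ax$ satisfies $\mathcal P$.

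An upper PVC is the pair $(\ell,\alpha,b)$, $(\ell,0,(1+\beta)b)$. Positive voxel-dependent bounds, as in Brooke et al. (2021, Problem 11), are brought to this form by dividing each row by its bound.

**Problem 1. The split feasibility problem with PVCs and a tolerance.** Fix two protocols, the *prescription* $\mathcal P$ and the *tolerance* $\mathcal T$, such that:

- (A1) some dose vector satisfies $\mathcal P$, and every such vector satisfies $\mathcal T$;
- (A2) $\mathcal T$ contains at least one hard upper constraint.

Given a nonnegative rational matrix $A$ that has a $\mathcal P$-plan, find a $\mathcal T$-plan.

Assumption (A2) holds whenever $\mathcal T$ contains an upper PVC. To describe the answer, define the *envelopes* of the prescription by

$$U_\ell(s):=\min\{b\mid(\ell,\alpha,b)\in\mathcal P\text{ is upper},\ \alpha\le s\},\qquad L_\ell(s):=\max\{c\mid(\ell,\alpha,c)\in\mathcal P\text{ is lower},\ \alpha\le s\},$$

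with $\min\emptyset=\infty$ and $\max\emptyset=0$. Their running averages are

$$\bar U_\ell(s):=\frac1s\int_0^sU_\ell,\qquad \bar L_\ell(s):=\frac1s\int_0^sL_\ell\qquad(0<s\le1),$$

with $\bar U_\ell(0):=U_\ell(0)$ and $\bar L_\ell(0):=L_\ell(0)$.

**Condition (C).** For every upper constraint $(\ell,\alpha,b)$ and every lower constraint $(\ell',\alpha',c)$ of $\mathcal T$,

$$\begin{cases}c\le b,&\text{if }\ell=\ell'\text{ and }\alpha+\alpha'\ge1,\\ c\,\bar U_\ell(\alpha)\le b\,\bar L_{\ell'}(\alpha'),&\text{otherwise.}\end{cases}$$

We call pairs of the first kind *overlapping*.

Our main result, Theorem 3, is that **Problem 1 is solvable in polynomial time if (C) holds, and is NP-hard if (C) fails.** Every pair of protocols in Problem 1 is classified, including those on the boundary. On the hard side, nearly exponential time is needed under the exponential time hypothesis (ETH).

The tractable side is elementary: one solves a convex relaxation and rescales the plan. A dynamic string-averaging CQ-method solves this relaxation with an iteration bound that does not involve the conditioning of $A$ (Theorem 1).

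The substance lies in the converse. A reduction may use only nonnegative matrices, has no side constraints at its disposal, and must allow the tolerance to loosen every bound of the prescription. We construct matrices for which, unless a given formula is satisfiable, all plans obeying one maximum dose have nearly the same dose distribution up to a common factor (Theorem 2).

We also examine two geometric dose models. For straight beams in the plane the threshold persists when the hard bounds are kept (Theorem 4). For kernels of bounded range it can be passed (Theorem 5).

### 1.3 Structure of the paper

Section 2 reviews earlier work and Section 3 collects preliminaries. The method is defined in Section 4 and analyzed in Section 5. Section 6 proves the dichotomy, and Section 7 applies it to RTTP.

## 2 A brief review of approaches to dose-volume constraints

**Non-convex methods.** Penfold et al. (2017) expressed PVCs by sparsity sets and applied the CQ-algorithm of Byrne (2002). Brooke et al. (2021) combined this with dynamic string-averaging (Censor and Zaslavski, 2013). Theory for related non-convex schemes gives local convergence, or convergence to critical points (Attouch et al., 2013; Dao and Tam, 2019; Maass et al., 2022). It does not bound the dose-volume violations reached from an arbitrary start. Local minima have long been known to occur (Deasy, 1997), although Craft (2013) argues that beam physics may make the non-convexity negligible.

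**Convex substitutes.** Censor et al. (2008) replaced the count of violations by a linear budget. Romeijn et al. (2003) used mean-tail doses, the conditional value-at-risk of Rockafellar and Uryasev (2000); see also Fu et al. (2019). Zinchenko et al. (2008) derived convex constraints from a reference dose-volume histogram. Our relaxation belongs to this family, and is an instance of convexification by majorization (Kim et al., 2022). Xie and Ahmed (2020) obtained bicriteria guarantees for chance-constrained covering problems by relaxing and then rescaling. We claim no novelty for these ingredients.

**Hardness.** Exact optimization under dose-volume constraints is NP-hard (Tuncel et al., 2012). Inapproximability is known for minimizing the number of violated linear relations (Arora et al., 1997), for chance constraints (Xie and Ahmed, 2020), and for half-spaces with a margin (Diakonikolas et al., 2020). These results do not locate the boundary of tractability for dose-volume protocols, and we know of none that does.

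Our reduction starts from projection games, as does the set cover reduction of Feige (1998). It groups vertices along an expander, a device used in fortification (Moshkovitz, 2014). The idea of turning a gap instance of a relaxation into a hardness proof is familiar from Raghavendra (2008), but we make no use of unique games.

## 3 Preliminaries

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The mean of the entries of $d$ over a nonempty index set $S$ is $\operatorname{av}_Sd$.

For a vector $d$ of length $k$ and $s\in[0,1)$, let $d^\downarrow(s)$ and $d^\uparrow(s)$ be its $(\lfloor sk\rfloor+1)$-th largest and smallest entries. The constraints (1) then read $d_\ell^\downarrow(\alpha)\le b$ and $d_\ell^\uparrow(\alpha)\ge c$.

A nonnegative vector $d$ of any length is *$\ell$-admissible* if it satisfies the constraints that $\mathcal P$ places on block $\ell$. By monotonicity of $d^\downarrow$ and $d^\uparrow$, this is equivalent to

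$$d^\downarrow\le U_\ell\quad\text{and}\quad d^\uparrow\ge L_\ell\quad\text{on }[0,1). \tag{2}$$

The function $\bar L_\ell$ is continuous and nondecreasing. The function $\bar U_\ell$ is either identically $\infty$, or positive, continuous and nonincreasing.

**Lemma 1.**

(i) Permutations and concatenations of $\ell$-admissible vectors are $\ell$-admissible.

(ii) Every $\ell$-admissible $d\in\mathbb R^{m_\ell}$ satisfies

$$\bar L_\ell(|S|/m_\ell)\le\operatorname{av}_Sd\le\bar U_\ell(|S|/m_\ell)\quad\text{for all }S\ne\emptyset. \tag{3}$$

(iii) Let $U_\ell$ be finite, and let $M$ be a common denominator of the fractions $\alpha$ in $\mathcal P$. Put $U^k:=U_\ell((k-1)/M)$ and $L^k:=L_\ell((k-1)/M)$. Then, for $0\le h\le M$, the vector

$$z_\ell^h:=(U^1,\dots,U^h,L^{M-h},\dots,L^1)$$

is $\ell$-admissible.

**Proof.** (i) Both sides of each inequality in (1) are invariant under permutation and additive under concatenation.

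(ii) The mean of the $k$ largest entries is $\frac{m_\ell}{k}\int_0^{k/m_\ell}d^\downarrow$, and similarly for the smallest. Apply (2).

(iii) Take an $\ell$-admissible $d$, which exists by (A1), and an irrational $s\in((k-1)/M,k/M)$. Then

$$L^{M+1-k}=L_\ell(1-s)\le d^\uparrow(1-s)=d^\downarrow(s)\le U_\ell(s)=U^k.$$

Hence $z_\ell^h$ is nonincreasing and its $k$-th entry lies in $[L^{M+1-k},U^k]$. This is (2). ∎

A *projection game* consists of a bipartite graph $(\mathcal U,\mathcal V,\mathcal E)$, finite alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. Labels $\sigma_u\in\Sigma$ and $\tau_v\in\Sigma'$ *satisfy* the edge $e=(u,v)$ if $\pi_e(\sigma_u)=\tau_v$. We use two published results.

**Theorem A** (Moshkovitz and Raz, 2010; for this form see Moshkovitz, 2015). For each fixed $\eta>0$, a polynomial-time algorithm maps a 3-CNF formula $\varphi$ to a projection game of size $|\varphi|^{1+o(1)}$. The graph is biregular, and its degrees and alphabets are bounded in terms of $\eta$. If $\varphi$ is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a fraction $\eta$ of the edges.

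**Theorem B** (Alon, 2021, Theorem 1.3). For each even $D\ge4$ and every sufficiently large number of vertices, one can construct in polynomial time a $D$-regular graph whose nontrivial eigenvalues have absolute value at most $2\sqrt{D-1}+1$.

By Impagliazzo et al. (2001), ETH implies that satisfiability of 3-CNF formulas cannot be decided in time $2^{O(|\varphi|^a)}$ for any $a<1$.

## 4 The mean-tail string-averaging CQ-method

Let $H_\ell\subseteq\mathbb R^{m_\ell}$ be the polyhedron defined by (3), and let

$$\Omega:=\{x\ge0\mid A_\ell x\in H_\ell\text{ for all }\ell\in\Gamma\}.$$

By Lemma 1(ii), $\Omega$ contains every $\mathcal P$-plan. It does not depend on $\mathcal T$.

The largest violation of (3) is

$$e_\ell(d):=\max_{S\ne\emptyset}\max\bigl\{0,\ \operatorname{av}_Sd-\bar U_\ell(|S|/m_\ell),\ \bar L_\ell(|S|/m_\ell)-\operatorname{av}_Sd\bigr\}.$$

For each cardinality only the largest and the smallest entries matter, so one sort finds a maximizing set $S$. Put $T_\ell(d):=d-e_\ell(d)\mathbf 1_S$ if the selected violation is of an upper bound, and $T_\ell(d):=d+e_\ell(d)\mathbf 1_S$ otherwise.

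For $d\notin H_\ell$, the point $T_\ell(d)$ is the orthogonal projection of $d$ onto a half-space containing $H_\ell$, as in the relaxed CQ-algorithm of Yang (2004). The definitions give

$$\|d-T_\ell(d)\|\ge e_\ell(d),\qquad|e_\ell(d)-e_\ell(d')|\le\|d-d'\|. \tag{4}$$

Fix $\gamma>0$ with $\gamma\|A\|^2\le1$ and define

$$R_\ell(x):=\bigl(x-\gamma A_\ell^T(Id-T_\ell)A_\ell x\bigr)_+.$$

A *string* $t=(t_1,\dots,t_q)$ of indices from $\Gamma$ defines the operator $Z[t]:=R_{t_q}\cdots R_{t_1}$. Fix an integer $\bar q\ge r$ and a number $\Delta\in(0,1/r]$.

**Algorithm 1. The mean-tail dynamic string-averaging CQ-method.**

**Initialization:** Choose any $x^0\ge0$.

**Iterative step:** Choose a finite set $\Theta_k$ of strings of length at most $\bar q$ in which every index of $\Gamma$ occurs. Choose weights $w_k(t)\ge\Delta$ with sum one, and set

$$x^{k+1}:=\sum_{t\in\Theta_k}w_k(t)Z[t](x^k).$$

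**Normalization:** For the final iterate or the limit $x$, return $\lambda(x)x$, where

$$\lambda(x):=\max\bigl\{c/(A_\ell x)^\uparrow(\alpha)\bigm|(\ell,\alpha,c)\in\mathcal T\text{ is lower}\bigr\}.$$

If $\mathcal T$ has no lower constraint, then (C) is vacuous and $x=0$ solves Problem 1. We exclude this case from now on.

## 5 Convergence

We first show why the non-convex projections have been replaced.

**Example 1.** Let $A_1=\operatorname{diag}(1,7/5)$ carry an upper PVC with $b=1$ and $\alpha=\beta=1/2$. Let $A_2=(1,0)$ carry the hard lower bound $6/5$. The solution set is $[6/5,3/2]\times[0,5/7]$.

On the box $[0,1.3]\times[0.95,1.05]$, the second entry of $A_1x$ exceeds the first and lies in $(1,3/2)$. The projection onto $\{d\mid\|(d-\mathbf 1)_+\|_0\le1\}$ therefore changes only the first entry, lowering it to $1$ if it is larger. Each basic step of the method of Brooke et al. thus does nothing, moves $x_1$ toward $1$, or sets $x_1=6/5$.

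All these steps preserve the box and leave $x_2$ unchanged. Hence no choice of strings and weights approaches a solution from any point of the box, which includes the starting point $(1,1)$ used in that paper.

For Algorithm 1, write $e(x):=\max_\ell e_\ell(A_\ell x)$.

**Theorem 1.** If $A$ has a $\mathcal P$-plan, every sequence generated by Algorithm 1 converges to a point of $\Omega$, and

$$\sum_{k=0}^\infty e(x^k)^2\le\frac{\bar q}{\gamma\Delta}\|x^0-z\|^2\quad\text{for all }z\in\Omega. \tag{5}$$

Suppose also that $U_\ell(0)\le B$ for all $\ell$ and that the columns of $A$ have been scaled to unit length. With $\gamma=1/n$ and $x^0=0$, we have $e(x^k)\le\varepsilon$ for some $k\le\bar q\,mnB^2/(\Delta\varepsilon^2)$.

**Proof.** Let $z\in\Omega$, $x\ge0$ and $g:=(Id-T_\ell)A_\ell x$. The projection property gives $\langle g,A_\ell(x-z)\rangle\ge\|g\|^2$. The map $(\cdot)_+$ is nonexpansive and fixes $x$ and $z$, so

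$$\|R_\ell(x)-z\|^2\le\|x-z\|^2-\gamma\|g\|^2,\qquad\|A(R_\ell(x)-x)\|\le\|g\|. \tag{6}$$

Choose $\ell$ attaining $e(x^k)$ and a string $t\in\Theta_k$ with $t_i=\ell$ for some $i$. Let $g_1,\dots,g_q$ be the vectors $g$ met along this string, starting from $x^k$. By (4) and the second inequality of (6),

$$e(x^k)\le\|g_1\|+\dots+\|g_i\|.$$

The first inequality of (6) and the Cauchy–Schwarz inequality now give

$$\|Z[t](x^k)-z\|^2\le\|x^k-z\|^2-\gamma e(x^k)^2/\bar q.$$

No string increases the distance to $z$. By convexity of the squared norm,

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\gamma\Delta\,e(x^k)^2/\bar q,$$

and summation proves (5). The sequence is bounded, and by continuity of $e$ it has a cluster point in $\Omega$. Taking that point as $z$ proves convergence.

For unit columns, $\|A\|^2\le n$. The matrix $A^TA$ is nonnegative with unit diagonal, so $\|z\|^2\le\|Az\|^2\le mB^2$. The last assertion follows from (5). ∎

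**Lemma 2.** Assume (C). Let $\kappa$ be the least of the numbers $\bar U_\ell(\alpha)$ and $\bar L_{\ell'}(\alpha')$, taken over the upper and lower constraints of $\mathcal T$, respectively. Then $\kappa>0$.

If $x\ge0$ and $e(x)\le\varepsilon<\kappa$, then $\lambda(x)x$ satisfies the lower constraints of $\mathcal T$. It also satisfies the upper ones with each $b$ multiplied by $(\kappa+\varepsilon)/(\kappa-\varepsilon)$. In particular, $\lambda(x)x$ is a $\mathcal T$-plan for every $x\in\Omega$.

**Proof.** A pair containing a hard constraint is never overlapping. Pairing each lower constraint with the constraint from (A2) shows that $\bar L_{\ell'}(\alpha')>0$. Hence $\kappa>0$.

Let $d=Ax$, let $(\ell,\alpha,b)$ and $(\ell',\alpha',c)$ be an upper and a lower constraint of $\mathcal T$, and put $k=\lfloor\alpha m_\ell\rfloor+1$. The $k$-th largest entry is at most the mean of the $k$ largest, so

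$$d_\ell^\downarrow(\alpha)\le\bar U_\ell(k/m_\ell)+\varepsilon\le(1+\varepsilon/\kappa)\bar U_\ell(\alpha).$$

Likewise $d_{\ell'}^\uparrow(\alpha')\ge(1-\varepsilon/\kappa)\bar L_{\ell'}(\alpha')>0$. Thus $\lambda(x)$ is well defined, and the lower constraints hold by its definition.

It remains to check, for every pair, that

$$c\,d_\ell^\downarrow(\alpha)\le\frac{\kappa+\varepsilon}{\kappa-\varepsilon}\,b\,d_{\ell'}^\uparrow(\alpha').$$

For a non-overlapping pair this follows from (C) and the two bounds above. For an overlapping pair, $k'=\lfloor\alpha'm_\ell\rfloor+1$ satisfies $k+k'\ge m_\ell+1$. Then $d_\ell^\downarrow(\alpha)\le d_\ell^\uparrow(\alpha')$, and $c\le b$ suffices. ∎

## 6 The complexity of percentage violation constraints

### 6.1 Rigid dose matrices

The matrices below consist of many small groups of rows, which we call *cells*. A satisfying assignment lets each cell receive one of several given dose patterns. Without one, nearly all cells receive approximately the same multiple of the average pattern.

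**Theorem 2.** Fix $y^1,\dots,y^K\in\mathbb Q_+^J$ with mean $\bar y$, and fix $\varepsilon>0$. A polynomial-time algorithm maps a 3-CNF formula $\varphi$ to nonnegative $J\times n$ matrices $C_1,\dots,C_N$, where $n+N\le|\varphi|^{1+o(1)}$, with the following properties.

(i) If $\varphi$ is satisfiable, some $x\in\{0,1\}^n$ has $C_ix\in\{y^1,\dots,y^K\}$ for every $i$.

(ii) If $\varphi$ is unsatisfiable, then for every $x\ge0$ there are $\lambda,F\ge0$ such that $C_ix=Fy^1$ for some $i$, and

$$\frac1N\sum_{i=1}^N\|C_ix-\lambda\bar y\|^2\le\varepsilon F^2. \tag{7}$$

(iii) The matrix formed by stacking the $C_i$ has entries in a fixed finite set, and boundedly many nonzero entries in each row and column.

**Proof.** Let $Y:=\max_k\|y^k\|$ and choose a rational $\eta\in(0,1)$ with $4\eta Y^2\le\varepsilon$. Take the game of Theorem A. By Theorem B with $D$ large, there is a $D$-regular graph on $\mathcal U$ whose averaging operator $G$ has norm at most $\eta$ on functions of mean zero. If $\mathcal U$ is too small for this, first replace the game by disjoint copies of itself. Write $\mathcal N(w)$ for the set of neighbors of $w$ in this graph. The symbol $\mathbb E$ denotes a uniform average.

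*Construction.* There is one variable $x_{w,a}$ for each $w\in\mathcal U$ and each map $a:\mathcal N(w)\to\Sigma$. Define the linear forms

$$f(w):=\sum_ax_{w,a},\qquad p_u(\sigma):=\frac1D\sum_{w\in\mathcal N(u)}\ \sum_{a:\,a(u)=\sigma}x_{w,a},\qquad q_v(\tau):=\mathop{\mathbb E}_{e=(u,v)}\ \sum_{\sigma:\,\pi_e(\sigma)=\tau}p_u(\sigma).$$

The last average is over the edges of the game at $v$. There are two kinds of cells.

- For each $w\in\mathcal U$, a *guard cell* receives the dose $f(w)y^1$.
- For each $v\in\mathcal V$ and each map $\omega:\Sigma'\to\{1,\dots,K\}$, a *main cell* receives the dose
$$d_{v,\omega}:=\sum_{\tau\in\Sigma'}q_v(\tau)\,y^{\omega(\tau)}.$$

Repeat each main cell $\lceil|\mathcal U|/(\eta|\mathcal V|)\rceil$ times, so that guard cells form at most a fraction $\eta$ of all cells. All coefficients are nonnegative. The degrees, the alphabets and the number of repetitions are bounded, which gives (iii) and the size bound.

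*Proof of (i).* Take a labeling $(\sigma_u),(\tau_v)$ that satisfies all edges. Set $x_{w,a}=1$ if $a$ is its restriction to $\mathcal N(w)$, and $x_{w,a}=0$ otherwise. Then $f\equiv1$, each $p_u$ is the unit mass at $\sigma_u$, and each $q_v$ is the unit mass at $\tau_v$. Guard cells receive $y^1$, and $d_{v,\omega}=y^{\omega(\tau_v)}$.

*Proof of (ii).* Put $F:=\max_wf(w)$ and $\lambda:=\mathbb E_wf(w)$. Some guard cell receives $Fy^1$. If $F=0$, then $x=0$ and (7) holds, so assume $F>0$.

The total mass of $p_u$ is $(Gf)(u)$. The total mass $|q_v|$ of $q_v$ is the average of $(Gf)(u)$ over the edges at $v$. Both are at most $F$. Jensen's inequality, biregularity and the choice of $G$ give

$$\mathbb E_v(|q_v|-\lambda)^2\le\mathbb E_u\bigl((Gf)(u)-\lambda\bigr)^2\le\eta^2F^2. \tag{8}$$

Now label the vertices independently at random. Give $u$ each label $\sigma$ with probability at least $p_u(\sigma)/F$, and give $v$ each label $\tau$ with probability at least $q_v(\tau)/F$. The mass bounds make this possible. The expected fraction of satisfied edges is at most $\eta$, so

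$$\eta F^2\ge\mathop{\mathbb E}_{e=(u,v)\in\mathcal E}\sum_\sigma p_u(\sigma)\,q_v(\pi_e(\sigma))=\mathbb E_v\sum_\tau q_v(\tau)^2. \tag{9}$$

For a main cell, write

$$d_{v,\omega}-\lambda\bar y=(|q_v|-\lambda)\bar y+\sum_\tau q_v(\tau)\bigl(y^{\omega(\tau)}-\bar y\bigr).$$

For uniformly random $\omega$, the vectors $y^{\omega(\tau)}-\bar y$ are independent, have mean zero, and have second moment at most $Y^2$. By (8) and (9),

$$\mathbb E_{v,\omega}\|d_{v,\omega}-\lambda\bar y\|^2\le Y^2\,\mathbb E_v\Bigl[(|q_v|-\lambda)^2+\sum_\tau q_v(\tau)^2\Bigr]\le2\eta Y^2F^2.$$

For a guard cell, $\|f(w)y^1-\lambda\bar y\|^2\le2Y^2F^2$, because both vectors are nonnegative and have norm at most $YF$. The left side of (7) is therefore at most $4\eta Y^2F^2\le\varepsilon F^2$. ∎

### 6.2 The dichotomy

When (C) fails, there are dose patterns that satisfy $\mathcal P$ but whose average cannot be rescaled to satisfy $\mathcal T$.

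**Lemma 3.** Suppose that (C) fails for $(\ell,\alpha,b)$ and $(\ell',\alpha',c)$. Then there are an integer $M$, positive rational dose vectors $y^1,\dots,y^K$ with $M$ entries per block, and numbers $\mu,\mu'>0$ such that:

(i) each $y^k$ satisfies $\mathcal P$;

(ii) the mean $\bar y$ has at least $\alpha M+1$ entries equal to $\mu$ in block $\ell$, and at least $\alpha'M+1$ entries equal to $\mu'$ in block $\ell'$;

(iii) $c\mu>b\mu'$.

**Proof.** Add to every block of $\mathcal P$ the hard lower bound $1/B'$ and the hard upper bound $B'$, where $B'$ is a large integer. Clipping a dose vector to $[1/B',B']$ shows that $\mathcal P$ remains satisfiable. As $B'\to\infty$, the new running averages tend to the old ones, including infinite values. Thus (C) still fails for large $B'$, and we may assume that all envelopes are finite and positive.

Let $M$ be a large common denominator of the fractions in $\mathcal P$ and $\mathcal T$. Put $h=\alpha M+1$ and $h'=\alpha'M+1$. In each block $j$ not specified below, use the vector $z_j^0$ of Lemma 1(iii).

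Suppose first that the pair is not overlapping. Use $z_\ell^h$ in block $\ell$. Let $I$ be the first $h$ positions of block $\ell$, and $I'$ the last $h'$ positions of block $\ell'$. These sets are disjoint, because if $\ell=\ell'$ then $\alpha+\alpha'<1$, and so $h+h'\le M$ for large $M$.

Let the $y^k$ be obtained by applying all pairs of permutations of $I$ and $I'$. Then (ii) holds with

$$\mu=\bar U_\ell(\alpha+1/M),\qquad\mu'=\bar L_{\ell'}(\alpha'+1/M).$$

By continuity, (iii) holds for large $M$.

If the pair is overlapping, then $c>b$. Apply all permutations of block $\ell$. The mean is a positive constant $\mu=\mu'$ on that block, so (ii) and (iii) hold.

In both cases (i) follows from Lemma 1. ∎

**Theorem 3 (dichotomy).** Let $\mathcal P$ and $\mathcal T$ satisfy (A1) and (A2).

(i) If (C) holds, Problem 1 is solvable in polynomial time. Moreover, the normalized limit of Algorithm 1 is a $\mathcal T$-plan.

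(ii) If (C) fails, it is NP-hard to distinguish matrices that have a $\mathcal P$-plan from matrices that have no $\mathcal T$-plan. This holds even for matrices with entries in a fixed finite set and boundedly many nonzero entries in each row and column. Under ETH, Problem 1 on these matrices cannot be solved in time $2^{O((m+n)^a)}$ for any $a<1$.

**Proof.** (i) The mean of the $k$ largest entries of $d$ equals

$$\min_{\tau\in\mathbb R}\Bigl(\tau+\frac1k\sum_i(d_i-\tau)_+\Bigr).$$

Applying this to $d$ and $-d$, for every $k$, expresses $\Omega$ as the projection of a linear system of polynomial size. Linear programming finds a point of $\Omega$, and Lemma 2 turns it into a $\mathcal T$-plan. The second assertion follows from Theorem 1 and Lemma 2.

(ii) Take the data of Lemma 3 and a hard upper constraint $(\ell_0,0,b_0)$ of $\mathcal T$. Choose $\delta>0$ with $(c-\delta)\mu>(b+\delta)\mu'$. Then every $\lambda\ge0$ satisfies

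$$\lambda\mu>b+\delta\quad\text{or}\quad\lambda\mu'<c-\delta, \tag{10}$$

since otherwise $(c-\delta)\mu\le\lambda\mu\mu'\le(b+\delta)\mu'$.

Put $F_0:=b_0/\min_jy_j^1$. Apply Theorem 2 with $J=rM$ and $\varepsilon=\delta^2/(2MF_0^2)$. Stack the cells to form $A$, assigning each row to the block to which its coordinate belongs.

If $\varphi$ is satisfiable, the vector $x$ of Theorem 2(i) is a $\mathcal P$-plan by Lemma 1(i).

Let $\varphi$ be unsatisfiable. We claim the following.

> $(\ast)$ If $x\ge0$ and $A_{\ell_0}x\le b_0\mathbf 1$, then at least a fraction $\alpha+\frac1{2M}$ of block $\ell$ receives more than $b$, or at least a fraction $\alpha'+\frac1{2M}$ of block $\ell'$ receives less than $c$.

Take $\lambda$ and $F$ from Theorem 2(ii). Some cell receives $Fy^1$, so the hard constraint gives $F\le F_0$. By (7) and Markov's inequality, $\|C_ix-\lambda\bar y\|\le\delta$ for at least a fraction $1-\frac1{2M}$ of the cells.

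In the first case of (10), each of these cells has at least $\alpha M+1$ voxels of block $\ell$ above $b$. Since $\alpha+1/M\le1$, the fraction of block $\ell$ above $b$ is at least

$$\Bigl(1-\frac1{2M}\Bigr)\Bigl(\alpha+\frac1M\Bigr)\ge\alpha+\frac1{2M}.$$

The second case is symmetric. This proves $(\ast)$, so $A$ has no $\mathcal T$-plan.

Running an algorithm for Problem 1 within its time bound and checking its output therefore decides whether $\varphi$ is satisfiable. The remaining assertions follow from Theorem 2(iii) and $m+n\le|\varphi|^{1+o(1)}$. ∎

**Remark 1.** (i) The iterates of Algorithm 1 do not depend on $\mathcal T$. If $\mathrm P\ne\mathrm{NP}$, the multiples of one limit point therefore meet every tolerance in Problem 1 that any polynomial-time method can guarantee.

(ii) The hardness proof uses the maximum dose only to bound $F$. Any finite maximum dose, on any one structure, is enough.

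## 7 Application to radiation therapy treatment planning

### 7.1 Tolerances that keep the hard dose constraints

Suppose that the tolerance retains one maximum and one minimum dose of the prescription:

- (A3) $\mathcal T$ contains the upper constraint $(\ell_0,0,b_0)$ and the lower constraint $(\ell_1,0,c_0)$, where $b_0=U_{\ell_0}(0)$ and $c_0=L_{\ell_1}(0)$.

**Corollary 1.** Under (A3), condition (C) holds if and only if $b\ge\bar U_\ell(\alpha)$ for every upper constraint $(\ell,\alpha,b)$ of $\mathcal T$, and $c\le\bar L_\ell(\alpha)$ for every lower constraint $(\ell,\alpha,c)$ of $\mathcal T$.

**Proof.** Necessity follows by pairing with the constraints in (A3). Sufficiency is immediate for non-overlapping pairs. For overlapping pairs, monotonicity and Lemma 1(ii) give $c\le\bar L_\ell(1)\le\bar U_\ell(1)\le b$. ∎

For a block with a single PVC, the threshold at violation fraction $s>0$ is therefore

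$$b\bigl(1+\beta\min\{1,\alpha/s\}\bigr)\quad\text{(upper)},\qquad c\bigl(1-\beta\min\{1,\alpha/s\}\bigr)\quad\text{(lower)}.$$

For the prescription in Brooke et al. (2021, Table 1), with its hard bounds retained, the thresholds are as follows.

| Structure | Prescription | $s=10\%$ | $s=20\%$ | $s=50\%$ |
|---|---|---|---|---|
| Avoidance A | maximum 25; at most 10% above 20 | 25 | 22.5 | 21 |
| Avoidance B | maximum 40; at most 25% above 30 | 40 | 40 | 35 |
| Target | range 60–70; at most 10% below 65 | 60 | 62.5 | 64 |

Whenever this prescription is feasible, the limit of Algorithm 1 meets all nine entries at once. Guaranteeing an improvement of any one entry, by any fixed amount, is NP-hard. It is even NP-hard to keep 1% of Avoidance A at or below 20 while respecting the hard bounds, although a plan that does so for 90% is known to exist.

### 7.2 Parallel beams in the plane

The threshold does not depend on allowing arbitrary matrices. In a *planar instance*, voxels are distinct points of $\mathbb Q^2$, each assigned to one block. Beamlets are finitely many distinct lines, with directions from a fixed list. The dose at a voxel is the sum of the intensities of the beamlets through it.

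**Theorem 4.** Assume (A1), (A3) and $B:=\max_\ell U_\ell(0)<\infty$. Write $b_0=p\theta$ and $c_0=q\theta$ with coprime positive integers $p,q$, and put $k_0:=\lceil B/\theta\rceil$. Fix any $k_0+2$ pairwise non-parallel rational directions. If (C) fails, it is NP-hard to distinguish planar instances with these directions that have a $\mathcal P$-plan from those that have no $\mathcal T$-plan.

For the prescription above, $b_0=70$ and $c_0=60$ give nine beams. The proof encodes linear equations by line sums, in the tradition of Gardner et al. (1999) and De Loera and Onn (2006).

**Proof.** Choose the unit of dose so that $\theta=1$. Then $p,q\le k_0$. Let $A$ and $M$ be as in the proof of Theorem 3(ii).

A *ceiling point* is an auxiliary voxel in block $\ell_0$, and a *floor point* is one in block $\ell_1$. Under a $\mathcal T$-plan their doses are at most $p$ and at least $q$, respectively. We call such a point *tight* when equality holds. Step 5 will ensure that no unintended incidences occur.

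*Step 1: equations.* Let $D$ be a common denominator of the entries of $A$. Consider $\zeta=DA\xi$ in nonnegative variables. With $x=k_0D\xi$, it says that $k_0\zeta=Ax$.

The entries of $DA$ are bounded nonnegative integers. Each $\zeta_i$ can thus be computed by boundedly many additions $z+z'=z''$, starting from a variable $z_0$ with $z_0+z_0=z_0$. Replace each addition by $z+z'+w=1$ and $z''+w=1$, with a new variable $w$.

Every equation now says that two or three terms sum to $1$. If $\varphi$ is satisfiable, its $\mathcal P$-plan $x\in\{0,1\}^n$ gives a solution with all variables in $[0,1]$, because $Ax\le k_0\mathbf 1$.

*Step 2: pinning a beamlet to intensity 1.* Divide $[0,pq]$ into $p$ intervals of length $q$, which represent floor points. Divide it also into $q$ intervals of length $p$, which represent ceiling points. Join two intervals by an edge if they overlap in positive length.

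This graph is connected and, by coprimality, has $p+q-1$ edges. It is therefore a tree, and its degrees are at most $\max\{p,q\}$. One overlap has length $1$, since $iq-jp=1$ for some $1\le i\le p$ and $0\le j<q$.

Let the beamlet to be pinned represent this edge. Realize the rest of the tree outward from it, with vertices as points and edges as new beamlets, using different directions at each vertex.

Under a $\mathcal T$-plan, the total intensity in the tree is at least $pq$ by the floor points and at most $pq$ by the ceiling points. Hence all these points are tight. Vertex sums determine the edge values of a tree, as one sees by removing leaves. The intensities must therefore equal the overlap lengths. Conversely, those intensities make every point of the tree tight.

*Step 3: tests and links.* Take a point at which at most three beamlets cross. Make it a ceiling point and draw $p-1$ new pinned beamlets through it. This *upper test* forces the original intensities to sum to at most $1$. A floor point with $q-1$ new pinned beamlets is a *lower test*, which forces the sum to be at least $1$. The $k_0+2$ directions suffice for both.

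To *link* two beamlets $g$ and $g'$, draw new parallel beamlets $h$ and $h'$ in a direction different from both. Put lower tests at $g\cap h$ and $g'\cap h'$, and upper tests at $g'\cap h$ and $g\cap h'$. The tests on $h$ force the intensity of $g$ to be at least that of $g'$, and those on $h'$ force the reverse inequality. Conversely, for any common intensity $z\in[0,1]$, giving $h$ and $h'$ the intensity $1-z$ makes all four tests tight.

*Step 4: assembly.* Give each variable of Step 1 a beamlet. For each equation, create an upper and a lower test on new beamlets, and link these to the beamlets of its terms.

Replace row $i$ of $A$ by a translate of the square $\{1,\dots,\Lambda\}^2$ of voxels, in the same block. Draw all lines in the first $k_0$ directions that meet these voxels, and link each to the beamlet of $\zeta_i$. There are $O(\Lambda)$ such lines, and every voxel of the square receives $k_0\zeta_i$.

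For each ceiling or floor point, add $M-1$ *filler* voxels to its block, each on a beamlet of its own. In total there are $O(m\Lambda)$ voxels outside the squares, while each block contains $m\Lambda^2/r$ voxels inside squares. Choose $\Lambda$ so that the former make up less than a fraction $\frac1{2M}$ of every block.

*Step 5: placement.* Add the objects in turn, drawing the beamlets through a voxel as soon as it is created. Keep each new voxel off all existing beamlets, and off all lines in the fixed directions through existing voxels, except for the beamlets meant to contain it. A beamlet drawn through it in an unused direction then meets no earlier voxel. Keep every other new beamlet off the existing voxels and distinct from the existing beamlets.

Each placement has a free parameter. A single voxel slides along a line, and a free beamlet has an offset. The beamlet $h$ of a link is placed together with its two test points, which slide along $g$ and $g'$ as its offset varies; the same holds for $h'$. A square is translated as a whole in a direction outside the list.

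Only polynomially many parameter values are excluded at each placement, so an integer of polynomial size is available. The constructions are nested to bounded depth, so all coordinates have polynomial bit length.

*Step 6: correctness.* If $\varphi$ is satisfiable, the solution from Step 1 extends to intensities that make all ceiling and floor points tight. Use the fillers to complete each ceiling dose $b_0$ to $z_{\ell_0}^M$, and each floor dose $c_0$ to $z_{\ell_1}^0$. Every block is then a concatenation of admissible vectors. By Lemma 1, we have a $\mathcal P$-plan.

Suppose that $\varphi$ is unsatisfiable and that the planar instance has a $\mathcal T$-plan. Then all equations hold, so the square of row $i$ receives $(Ax)_i$, where $x=k_0D\xi\ge0$. In particular $A_{\ell_0}x\le b_0\mathbf 1$, and $(\ast)$ applies. In its first case, the fraction of block $\ell$ above $b$ exceeds

$$\Bigl(1-\frac1{2M}\Bigr)\Bigl(\alpha+\frac1{2M}\Bigr)\ge\alpha.$$

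The second case is symmetric. Either one contradicts $\mathcal T$. ∎

### 7.3 Dose kernels of bounded range

Fix positive integers $\nu$ and $\rho$. A *local instance* comes with distinct beamlet sites $s_j\in\mathbb Z^\nu$ and voxel positions $p_i\in\mathbb Q^\nu$, such that $A_{ij}=0$ whenever $\|p_i-s_j\|_\infty>\rho$. The Gaussian test model of Brooke et al. has this form once its kernels are truncated.

For a small rational $\varepsilon>0$, obtain $\mathcal P_\varepsilon$ from $\mathcal P$ by relaxing every dose level by $\varepsilon$ and increasing every positive $\alpha$ by $\varepsilon$. Hard constraints remain hard. For the prescription of Section 7.1, condition (C) fails for $\mathcal T=\mathcal P_\varepsilon$ when $\varepsilon$ is small. Locality nevertheless makes this tolerance attainable.

**Theorem 5.** Fix a prescription with $B:=\max_\ell U_\ell(0)<\infty$, and fix $\varepsilon$, $\nu$ and $\rho$. On local instances, Problem 1 with $\mathcal T=\mathcal P_\varepsilon$ is solvable in polynomial time.

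The proof uses the shifting technique of Hochbaum and Maass (1985). Voxels near the cuts cannot be discarded, because they carry hard constraints, so we blend neighboring solutions there.

**Proof.** Distances are taken in the maximum norm. Delete zero columns and scale the others to have largest entry $1$. A $\mathcal P$-plan then lies in $[0,B]^n$. Round it down to the grid $\mathcal G$ of multiples of $\varepsilon/(2(2\rho+1)^\nu)$ in $[0,B]$, obtaining $\tilde x$. This lowers each dose by at most $\varepsilon/2$.

Say that a voxel *misses* a constraint on its block if its dose exceeds $b$, or is below $c-\varepsilon/2$, as the case may be. Under $\tilde x$, each constraint of $\mathcal P$ is missed by at most $\alpha m_\ell$ voxels.

*Windows.* Choose integers $W>\max\{2\rho,\,2^{\nu+1}\nu\rho B/\varepsilon\}$ and $J\ge\max\{2,\,r\nu/\varepsilon\}$. Let $\psi$ rise linearly from $0$ to $1$ on $[0,W]$, equal $1$ on $[W,JW]$, fall linearly to $0$ on $[JW,(J+1)W]$, and vanish elsewhere. For a shift $\sigma\in\{0,\dots,J-1\}$, put

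$$\chi_z(y):=\prod_{k=1}^\nu\psi\bigl(y_k-(Jz_k+\sigma)W\bigr),\qquad z\in\mathbb Z^\nu.$$

These functions sum to $1$ and are $(\nu/W)$-Lipschitz. Voxel $i$ is *inner* to $z$ if $\chi_z(p_i)=1$. It is *near* $z$ if it lies within $\rho$ of the support of $\chi_z$. Each voxel is near at most $2^\nu$ windows $z$.

For at most $\nu$ shifts is a given voxel inner to no window. By averaging, we can choose a shift for which such voxels form at most a fraction $r\nu/J\le\varepsilon$ of every block.

*Local solutions.* A *candidate* for $z$ is a vector $x^z\in\mathcal G^n$, supported on sites within $2\rho$ of the support of $\chi_z$, under which no voxel near $z$ misses a hard constraint. Each window has boundedly many candidates. At most $2^\nu m$ windows have a near voxel; for all others take $x^z=0$.

For each candidate and each constraint, count the voxels inner to $z$ that miss the constraint. Select one candidate per window so that each total is at most the corresponding $\alpha m_\ell$. The restrictions of $\tilde x$ form such a selection. Dynamic programming over the windows finds one, using at most $(m+1)^{|\mathcal P|}$ count vectors as states.

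*Blending.* Put $x_j:=\sum_z\chi_z(s_j)x_j^z$. For every voxel $i$,

$$\Bigl|(Ax)_i-\sum_z\chi_z(p_i)(Ax^z)_i\Bigr|\le\sum_{z:\ i\text{ near }z}\ \sum_jA_{ij}\,|\chi_z(s_j)-\chi_z(p_i)|\,x_j^z\le2^\nu\,\frac{\nu\rho}{W}\,B\le\frac\varepsilon2.$$

Here we used that $(Ax^z)_i\le B$ when $i$ is near $z$.

The convex combination on the left misses no hard constraint, so $x$ satisfies the hard constraints of $\mathcal P_\varepsilon$. At a voxel inner to $z$, that combination equals $(Ax^z)_i$. Each remaining constraint is therefore violated by more than $\varepsilon$ at no more than $(\alpha+\varepsilon)m_\ell$ voxels. ∎

## 8 Conclusions

Unless $\mathrm P=\mathrm{NP}$, condition (C) is the exact boundary of what a polynomial-time method can guarantee for a feasible prescription with percentage violation constraints. A dynamic string-averaging CQ-method reaches this boundary when it projects onto mean-tail half-spaces and normalizes its result.

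These are worst-case statements. The planar instances of Theorem 4 have scattered structures and selected beamlets, and the constants in Theorem 5 are far too large for clinical use. We have not classified tolerances without any maximum dose, or planar instances in which (A3) fails. What the results show is that a stronger efficient guarantee must use properties of the dose matrix beyond nonnegativity and sparsity, and that bounded range is one such property.

## List of abbreviations

**ETH:** exponential time hypothesis. **PVC:** percentage violation constraint. **RTTP:** radiation therapy treatment planning.
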